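\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title[New Q-Newton's method Backtracking without its safeguards]{New Q-Newton's method Backtracking without its safeguards: generic convergence, stable failure, and the sign of the first shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backtracking line search, Convergence guarantee, Newton's method, Simple decrease, Transversality}

\begin{document}

\begin{abstract}
The theory of Truong's New Q-Newton's method Backtracking rests on two safeguards: a spectral gap for the shifted Hessian $\nabla^2f+\delta_j\|\nabla f\|^{1+\alpha}Id$, and Armijo's condition. The two variants mainly used in his experiments omit them: V2 only tests that a determinant is non-zero, and V1 also accepts any step which does not increase $f$. We ask whether the safeguards are needed for a typical cost function. The answer depends on the dimension $m$ and on the sign of the first shift.

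{\bf Theorem.} Let $\delta_0\neq0$, and consider V1 or V2.

i) If $\delta_0>0$ or $m\le2$, then for a generic $C^4$ function and almost every initial point, the iterates either tend to infinity or converge to a {\bf local minimum}.

ii) If $\delta_0<0$ and $m\ge3$, then there is a strongly convex polynomial such that, for {\bf every} function $C^4$-close to it, the iterates from an open set of initial points converge to {\bf non-critical} points.

Armijo's condition plays no role in this dichotomy. We show that for generic functions it can also be removed from the original method and from Backtracking Gradient Descent.
\end{abstract}

\maketitle

\section{Introduction}

Consider a $C^4$ cost function $f:\R^m\to\R$, and write $g=\nabla f$ and $H=\nabla^2f$. For a symmetric matrix $A$, put $|A|=(A^2)^{1/2}$, and let $minsp(A)$ be the least eigenvalue of $|A|$. An old way to turn Newton's step into a descent step is to use $|H|^{-1}g$ in place of $H^{-1}g$, see \cite{greenstadt,dauphin}. New Q-Newton's method \cite{truong-etal} first shifts $H$ to make it invertible. New Q-Newton's method Backtracking \cite{T1} adds a line search, so that for a Morse function and a random initial point the iterates either tend to infinity or converge to a local minimum.

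All versions of the method in \cite{T1} are instances of Algorithm \ref{alg}. The shift is selected by one of two tests, where $\kappa=\frac12\min_{i\neq j}|\delta_i-\delta_j|$:
\[
\text{{\bf gap test:} } minsp(A_j)\ge\kappa\|g\|^{1+\alpha};\qquad
\text{{\bf determinant test:} } \det A_j\neq0 .
\]
By the pigeonhole principle, some $j$ passes either test.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
Given: distinct $\delta_0,\dots,\delta_m\in\R$, $\alpha>0$, $c\in[0,1/2]$ and $x_0\in\R^m$\;
\For{$n=0,1,2,\ldots$}{
$g:=\nabla f(x_n)$ (if $g=0$, the sequence is constant from now on)\;
$A:=$ the first $A_j=\nabla^2f(x_n)+\delta_j\|g\|^{1+\alpha}Id$ which passes the test\;
$w:=|A|^{-1}g$\;
$\widehat w:=w/\max\{1,\|w\|\}$ (normalised), or $\widehat w:=w$ (unnormalised)\;
$\gamma:=$ the largest of $1,\frac12,\frac14,\ldots$ with $f(x_n-\gamma\widehat w)-f(x_n)\le-c\gamma\ip{\widehat w}{g}$\;
$x_{n+1}=\Phi(x_n):=x_n-\gamma\widehat w$\;
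}
\caption{New Q-Newton's method Backtracking and its variants}\label{alg}
\end{algorithm}
\medskip

The theorems in \cite{T1} use the gap test and Armijo's condition \cite{armijo} with $c=1/2$. The experiments there use the determinant test. They are mostly run with the normalised variants V1 ($c=0$) and V2 ($c=1/2$), and in one problem with the unnormalised variants V3 ($c=0$) and V4 ($c=1/2$). In \cite[Section 2.2]{T1} it is suggested, without proof, that random shifts may make up for the missing gap, and that simple decrease ($c=0$) may be enough. The later version \cite{T2} keeps both safeguards. The convergence results for the related methods in \cite{PMR,SB} also keep the eigenvalues away from $0$, by truncation or by regularisation.

Special functions can defeat simple decrease, see \cite[Section 6.3]{DS} and Section \ref{sec:variants}. However, the appeal of a theorem about Morse functions is that it covers typical functions. This leads to our question: {\bf for a typical function, which of the two safeguards is needed?}

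We make this precise through prevalence \cite{HSY}. Let $\mathcal P$ be the finite-dimensional space of functions $e^{-\|x\|^2}P(x)$, where $P$ is a polynomial of degree at most $4m+11$. A statement holds for {\bf generic} $f$ if, for every $C^4$ function $f_0$, it holds for $f_0+p$ for Lebesgue almost every $p\in\mathcal P$. The hyperparameters are fixed beforehand. We say that a method {\bf succeeds} on $f$ if, for almost every $x_0$, either $\{x_n\}$ converges to a non-degenerate local minimum, or $\lim\|x_n\|=\infty$. For unnormalised methods the second alternative is replaced by $\limsup\|x_n\|=\infty$, as in \cite{T1}. It cannot occur if $f$ has compact sublevels.

Randomly chosen shifts satisfy $\delta_0\neq0$, and in this case we obtain a complete answer for V1 and V2.

\begin{theorem}\label{thm:main}
Let $\delta_0\neq0$. Then V1 succeeds on generic $f:\R^m\to\R$ if and only if $\delta_0>0$ or $m\le2$. The same is true for V2.
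\end{theorem}

This follows at once from the next two theorems.

\begin{theorem}\label{thm:pos}
Consider Algorithm \ref{alg}, normalised or not, with any $c\in[0,1/2]$. Assume one of the following:

a) the gap test is used;

b) the determinant test is used, and $\delta_0>0$;

c) the determinant test is used, and $m\le2$.

\noindent Then the method succeeds on generic $f$. The rate of convergence to the local minimum is quadratic if $c<1/2$, and at least linear if $c=1/2$.
\end{theorem}

Simple decrease is known to suffice in pattern search, where the iterates lie on lattices \cite{torczon}. The reason here is different. A non-critical cluster point produces a chain of limiting steps inside one level set of $f$. Each step of the chain imposes one equation, while its starting point has only $m$ coordinates. Counting along orbit segments, with a separate treatment of short cycles, is an idea from the theory of delay embeddings \cite{takens,SYC}. The argument also gives the following.

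\begin{theorem}\label{thm:gd}
Let $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$, where $\gamma_n$ is the largest of $1,\frac12,\frac14,\ldots$ for which $f(x_{n+1})\le f(x_n)$. For generic $f$ and {\bf every} $x_0$, all cluster points of $\{x_n\}$ are critical points of $f$.
\end{theorem}

In the remaining case of Theorem \ref{thm:main}, no small perturbation repairs the method.

\begin{theorem}\label{thm:neg}
Let $m\ge3$, $\delta_0<0$, $\alpha>0$ and $c\in[0,1/2]$. Consider the normalised Algorithm \ref{alg} with the determinant test. There is a strongly convex polynomial $f_0$ of degree $6$ with the following property. For every $f$ close enough to $f_0$ in the $C^4$ norm on $\{\|x\|\le2\}$, there is a non-empty open set of initial points for which:

1) $\{x_n\}$ converges to a point $x_\infty$ with $\|\nabla f(x_\infty)\|\ge1/2$.

2) $\|x_n-x_\infty\|\asymp1/n$ as $n\to\infty$.

\noindent This remains true, with the same $f_0$, if $\delta_0$ is slightly changed.
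\end{theorem}

Convergence of line search Newton methods to singular non-stationary points is studied by Byrd, Marazzi and Nocedal \cite{BMN}. Examples in unconstrained minimisation are given by Mascarenhas \cite{mascarenhas} and by Jarre and Toint \cite{JT}. These concern specially constructed functions. We know of no earlier example in unconstrained minimisation where such false convergence is proved for an open set of functions together with an open set of initial points.

Section \ref{sec:pos} contains the proofs of Theorems \ref{thm:pos} and \ref{thm:gd}. Section \ref{sec:neg} contains the proof of Theorem \ref{thm:neg}. The last section records the cases which we do not settle.

\section{Theoretical guarantees and Variants}\label{sec:pos}

We write $u=w/\|w\|$. A null set is a set of Lebesgue measure $0$.

\subsection{Theoretical guarantees}

The first lemma describes how the line search can stall. Fix a shift $\delta$, and let $A=H+\delta\|g\|^{1+\alpha}Id$. Near a non-critical point where $\dim\ker A=1$, let $\lambda$ be the eigenvalue of $A$ closest to $0$, and let $e$ be a continuous unit eigenvector for it. Put
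\[
a=\ip ge,\qquad \mu=d\lambda(e),\qquad v=\big(|A|\big|_{e^\perp}\big)^{-1}(g-ae).
\]
Then $\lambda,e,a,v$ are $C^2$ and $\mu$ is $C^1$. Where $\lambda\neq0$ we have
\begin{equation}\label{eq:w}
|A|^{-1}g=\frac{a}{|\lambda|}\,e+v,\qquad v\perp e,\qquad \ip vg\ge0 .
\end{equation}
Differentiating $Ae=\lambda e$ gives
\begin{equation}\label{eq:dlambda}
d\lambda(\nu)=D^3f(e,e,\nu)+\delta(1+\alpha)\|g\|^{\alpha-1}\ip{Hg}{\nu}.
\end{equation}
We say that a sequence $y_k\to y$ {\bf stalls} if $\nabla f(y)\neq0$ and $\Phi(y_k)\to y$.

\begin{lemma}\label{lem:stall}
Assume that $y_k\to y$ stalls, and that the same shift $\delta$ is selected at all $y_k$.

1) We have $\|w(y_k)\|\to\infty$ and $\delta\le0$. In particular, no sequence stalls under the gap test.

2) Assume also that $\{\Phi(y_k)\}$ stalls with the shift $\delta$. Then either $\dim\ker A(y)\ge2$, or $\dim\ker A(y)=1$ and $a(y)=\mu(y)=0$.
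\end{lemma}

\begin{proof}
A subscript $k$ denotes the value at $y_k$. Let $t_k=\|\Phi(y_k)-y_k\|$.

1) The norms $\|w_k\|\ge\|g_k\|/\|A_k\|$ are bounded below, so $\gamma_k\to0$. For large $k$ the trial step of length $2t_k$ was therefore rejected. By Taylor's formula,
\begin{equation}\label{eq:reject}
0<(1-c)\ip{u_k}{g_k}<t_k\big(\ip{H_ku_k}{u_k}+o(1)\big).
\end{equation}
Since $\ip{w_k}{g_k}\ge\|g_k\|^2/\|A_k\|$, this forces $\|w_k\|\to\infty$. Then $\|A_ku_k\|=\|g_k\|/\|w_k\|\to0$, and so $\ip{H_ku_k}{u_k}\to-\delta\|g(y)\|^{1+\alpha}$. By \eqref{eq:reject}, this limit is non-negative. Under the gap test we would have $\|w_k\|\le\|g_k\|^{-\alpha}/\kappa$, which is bounded.

2) By 1), $A(y)$ is singular. Assume that its kernel is a line. By \eqref{eq:w}, $\|w_k\|\to\infty$ means that $\lambda_k=o(|a_k|)$. It follows that $u_k=\pm e(y)+o(1)$ and $\ip{u_k}{g_k}\ge(1+o(1))|a_k|$. Now \eqref{eq:reject} gives $a_k=O(t_k)$. Hence $a(y)=0$, $\lambda_k=o(t_k)$ and $a(\Phi(y_k))=O(t_k)$. Since $\{\Phi(y_k)\}$ stalls, we also have $\lambda(\Phi(y_k))=o(|a(\Phi(y_k))|)=o(t_k)$. On the other hand,
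\[
\lambda(\Phi(y_k))-\lambda(y_k)=\mp t_k(\mu(y)+o(1)).
\]
Therefore $\mu(y)=0$.
\end{proof}

We will count dimensions of sets definable in the real field with exponentiation. (For rational $\alpha$, semialgebraic sets are enough.) This structure is o-minimal \cite{wilkie}, and we use three facts from \cite[Chapters 4 and 7]{vdD}. A definable set is a finite union of $C^1$ submanifolds. If a definable map has fibres of dimension $d$, then the dimension of its domain is $d$ plus that of its image. If $G\neq\emptyset$ is definable, then $\dim(\overline G\setminus G)<\dim G$. The dimension of a countable union of definable sets means the largest dimension of a member.

Let $\mathcal J^r$ be the space of jets $(x,f(x),\dots,D^rf(x))$. The next lemma is a standard form of multijet transversality, compare \cite{HSY}.

\begin{lemma}\label{lem:jets}
Let $r\le3$ and $k\le m+3$, and let $\mathcal Z\subset(\mathcal J^r)^k$ be a countable union of definable sets, of codimension at least $d\ge1$. For generic $f$, the set of $k$-tuples of distinct points whose jets form an element of $\mathcal Z$ is null. It is countable if $d\ge km$, and empty if $d>km$.
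\end{lemma}

\begin{proof}
Let $y_1,\dots,y_k$ be distinct, and let $\ell$ be a linear form separating them. The polynomials $Q(x)\prod_{j\neq i}\ell(x-y_j)^4$, with $\deg Q\le3$, have zero $3$-jet at $y_j$ for $j\ne i$, and realise every $3$-jet at $y_i$. Their degree is at most $4m+11$. So the map sending $(y_1,\dots,y_k,p)$ to the $r$-jets of $f_0+p$ at these points is a $C^1$ submersion. The preimage of $\mathcal Z$ is a countable union of $C^1$ manifolds of dimension at most $\dim\mathcal P+km-d$. The first claim follows from Fubini's theorem. The other two follow from Sard's theorem for the projections of these manifolds to $\mathcal P$.
\end{proof}

For example, a generic $f$ is Morse. Also, the $3$-jets described in part 2) of Lemma \ref{lem:stall} have codimension at least $3$. Indeed, we can use $(g,A)$ as coordinates in place of $(g,H)$. Symmetric matrices of corank at least $2$ have codimension $3$. The equations $\lambda=0$, $a=0$, $\mu=0$ impose one condition on $A$, on $g$ and, by \eqref{eq:dlambda}, on $D^3f$ respectively. Hence:
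\begin{equation}\label{eq:plane}
\text{if $m\le2$ and $f$ is generic, the situation of Lemma \ref{lem:stall}, part 2), does not occur.}
\end{equation}

The pairs $J=(g,H)$ form a space of dimension $N=m+m(m+1)/2$. The vectors $w$ and $u$ are definable functions of $J$ on $\{g\neq0\}$, and they are equivariant under the orthogonal group $O(m)$. Let $\Omega$ be the set of $J$ for which $g,Hg,\dots,H^{m-1}g$ are linearly independent and the selected index $j$ is constant near $J$. Then $\Omega$ is open and $O(m)$-invariant, its complement has dimension less than $N$, and $w$ is smooth on it. Under the determinant test, $j=0$ on $\Omega$. We write $J(x)=(\nabla f(x),\nabla^2f(x))$.

\begin{lemma}\label{lem:luzin}
1) Fix $J(x)\in\Omega$. The derivative $Dw(x)$ is an affine function of $S=D^3f(x)$. There is a symmetric tensor $S_0$ such that replacing $S$ by $S+\rho S_0$ adds $\rho\,Id$ to $Dw(x)$.

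2) For generic $f$, we have $J(x)\in\Omega$ for almost every $x$, and the preimage under $\Phi$ of a null set is null.
\end{lemma}

\begin{proof}
1) The first claim is the chain rule. Use orthonormal coordinates in which $A=\mathrm{diag}(\lambda_i)$. Since $J(x)\in\Omega$, all coordinates $g_i$ are non-zero. Let $S_0$ have entries $s_i$ at the positions $(i,i,i)$, and zeros elsewhere. It adds $\mathrm{diag}(s_i\nu_i)$ to the derivative of $A$ in a direction $\nu$. Hence it adds $-\sgn(\lambda_i)g_is_i\nu_i/\lambda_i^2$ to the derivative of $w_i$. Take $s_i=-\sgn(\lambda_i)\lambda_i^2/g_i$.

2) The first claim follows from Lemma \ref{lem:jets}. At each non-critical point, $\Phi(x)$ equals $x-2^{-i}w(x)$ or $x-2^{-i}u(x)$ for some $i\ge0$. Here
\begin{equation}\label{eq:Du}
Du=\|w\|^{-1}(Id-uu^T)\,Dw .
\end{equation}
Along $S+\rho S_0$, the Jacobian determinants of these two maps are polynomials in $\rho$ of exact degrees $m$ and $m-1$. So they are non-zero polynomials in $S$. By Lemma \ref{lem:jets}, for generic $f$ each of these countably many maps is a local diffeomorphism at almost every point. This proves the claim.
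\end{proof}

The same reduction to countably many smooth maps is used for Gradient Descent in \cite{MB}.

We next describe the limits of steps. Let $\mathcal E$ be the part of the closure of the graph of $J\mapsto u(J)$ which lies over $\{g\ne0\}\setminus\Omega$. It is $O(m)$-invariant, and $\dim\mathcal E\le N-1$. Define two sets of pairs $(J,s)$:
\begin{align*}
\mathcal R_1&=\{(J,2^{-i}w(J)):J\in\Omega,\ i\ge0\}\cup\{(J,t\nu):(J,\nu)\in\mathcal E,\ t>0\},\\
\mathcal R_2&=\{(J,2^{-i}u(J)):J\in\Omega,\ \|w(J)\|>1,\ i\ge0\}.
\end{align*}
For an unnormalised method, take $\mathcal R_2=\emptyset$. Both sets have dimension at most $N$. For fixed $s\neq0$,
\begin{equation}\label{eq:fibre}
\begin{split}
\dim\{J:(J,s)\in\mathcal R_1\}&\le N-m,\\
\dim\{J:(J,s)\in\mathcal R_2\}&\le N-m+1 .
\end{split}
\end{equation}
Indeed, in the first part of $\mathcal R_1$ we have $g=2^i|A|s$, so $J$ is determined by $A$ and the integers $i,j$. In the other cases, $O(m)$ acts transitively on the unit sphere, so fixing the direction lowers the dimension of $\mathcal E$, or of $\Omega$, by $m-1$.

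We write $y\rightsquigarrow z$, and speak of a {\bf level step}, if $f(y)=f(z)$ and $(J(y),y-z)\in\mathcal R_1\cup\mathcal R_2$. In that case $y\neq z$ and $y$ is not critical. A {\bf rocking pair} is a pair $y\rightsquigarrow z\rightsquigarrow y$ in which both steps belong to $\mathcal R_2$.

For a rocking pair, put $t=\|y-z\|$ and $F(x)=x-tu(x)$. The map $F$ exchanges $y$ and $z$, and $u(z)=-u(y)$. By \eqref{eq:Du}, both $DF(y)$ and $DF(z)$ preserve the hyperplane $u(y)^\perp$ and induce the identity on the quotient. We call the pair {\bf hyperbolic} if $M=DF(z)DF(y)|_{u(y)^\perp}$ has no eigenvalue of modulus $1$.

\begin{lemma}\label{lem:level}
For generic $f$, the following hold.

1) No level step ends at a critical point.

2) No path of level steps passes through $m+2$ distinct points in succession.

3) Every cycle of level steps through distinct points is a rocking pair.

4) No level step enters a rocking pair from a third point.

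5) Each level set of $f$ contains at most one rocking pair.

6) There are at most countably many rocking pairs, and all are hyperbolic.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:jets}, a configuration of $k$ distinct points is generically absent if its $2$-jets depend on fewer than $k(N+1)$ parameters. Given the $2$-jet at $z$, a level step $y\rightsquigarrow z$ determines the $2$-jet at $y$ from an element of $\mathcal R_1\cup\mathcal R_2$. So adding a predecessor adds at most $N$ parameters.

1) The $2$-jet at a critical point has $N+1$ parameters, including the position. The total is at most $2N+1$.

2) With $k=m+2$, the total is at most $(m+1+N)+(k-1)N=k(N+1)-1$.

3) By 2), the cycle has $k\le m+1$ points. Choose the position of one point and the value of $f$, and then add its $k-1$ successive predecessors. The vector $s$ of the remaining step is now prescribed. By \eqref{eq:fibre}, the total is at most
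\[
(m+1)+(k-1)N+(N-m+1)=kN+2 .
\]
This is less than $k(N+1)$ if $k\ge3$. If $k=2$ and one step belongs to $\mathcal R_1$, we take it as the remaining step and obtain $2N+1$.

4) By the last count, a rocking pair has at most $2N+2$ parameters. With a predecessor, the total is at most $3N+2$.

5) Two different rocking pairs are disjoint by 4). If they are on the same level, the total is at most $2(2N+2)-1$.

6) Countability follows from the count $2N+2$ and Lemma \ref{lem:jets}. Hyperbolicity is vacuous for $m=1$. For $m\ge2$, fix the $2$-jets at $y$ and $z$. Then $\det(Id-M\otimes M)$ is a polynomial in the third derivatives at $y$ and $z$. It vanishes if the real matrix $M$ has an eigenvalue of modulus $1$. By Lemma \ref{lem:luzin} and \eqref{eq:Du}, we can add any multiple of the identity to each of the two factors of $M$. In this way all eigenvalues of $M$ can be made large, so the polynomial is not zero. The $3$-jets of non-hyperbolic pairs thus have codimension greater than $2m$, and Lemma \ref{lem:jets} applies.
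\end{proof}

Rocking pairs themselves survive the count. The next two lemmas show that they, like saddle points, attract only null sets.

\begin{lemma}\label{lem:rock}
Let $\{y,z\}$ be a hyperbolic rocking pair, and let $U$ be a small ball around $y$. The set of points whose orbit under $F^2$ stays in $U$ and converges to $y$ is null.
\end{lemma}

\begin{proof}
Let $\Lambda=D(F^2)(y)$. There is an invariant splitting $\R^m=E^s\oplus E^u\oplus E^c$, where $E^s\oplus E^u=u(y)^\perp$ and $\Lambda$ is the identity on the line $E^c$. Choose $\rho<1$ and norms such that $\|\Lambda|_{E^s}\|<\rho$ and $\Lambda$ strictly expands $E^u$. On $\R^m$ use the maximum of the three norms.

Let $y_n\to y$ be an orbit of $F^2$. The vector
\[
d_n=y_{n+1}-y_n=-t\big(u(y_n)+u(F(y_n))\big)
\]
is orthogonal to $u(y_n)-u(F(y_n))$, which tends to $2u(y)$. Hence $d_n^c=o(\|d_n\|)$. Moreover, $d_{n+1}=(\Lambda+o(1))d_n$. If $\|d_n^u\|>\|d_n^s\|$ for some large $n$, then this inequality persists and $\|d_n^u\|$ grows geometrically, which is impossible. So for large $n$ we have $\|d_n\|=\|d_n^s\|$ and $\|d_{n+1}\|\le\rho\|d_n\|$. Therefore $\|y_n-y\|=O(\rho^n)$.

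Fix $\rho'\in(\rho,1)$, and take two such orbits in $U$. Suppose that the $E^u\oplus E^c$ component of $y_0-y_0'$ is larger than its $E^s$ component. For small $U$ this persists, and $\|y_n-y_n'\|\ge\rho'^{\,n}\|y_0-y_0'\|$. This contradicts the previous estimate. So the set in question lies on a Lipschitz graph over a subset of $E^s$, and $\dim E^s<m$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x^*$ be a non-degenerate critical point, and let $U$ be a small neighbourhood of it. Then $\Phi$ is continuous at $x^*$. Moreover:

1) If $x^*$ is a local minimum, then convergence to it is quadratic for $c<1/2$, and at least linear for $c=1/2$.

2) Otherwise, the set of points whose orbit stays in $U$ is null.
\end{lemma}

\begin{proof}
Take $x^*=0$. Near $0$ both tests select $\delta_0$, the map $w$ is $C^1$, and $\widehat w=w$. We have $w(0)=0$ and $Dw(0)=|H(0)|^{-1}H(0)$. Since $\ip{Aw}{w}\le\ip wg\asymp\|w\|^2$, Taylor's formula gives
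\[
f(x-\gamma w)-f(x)\le-\gamma\big(1-\gamma/2+o(1)\big)\ip wg .
\]
Hence $\gamma\in\{1,1/2\}$ near $0$, and $\gamma=1$ if $c<1/2$.

1) Here $A>0$ and $A=H+O(\|x\|)$. So $x-w=O(\|x\|^2)$ and $x-w/2=x/2+O(\|x\|^2)$.

2) Write $x=(x^+,x^-)$ according to the signs of the eigenvalues of $H(0)$, and use the norm $\max\{\|x^+\|,\|x^-\|\}$. The map $\Phi_\gamma(x)=x-\gamma w(x)$ has derivative $(1-\gamma)\oplus(1+\gamma)$ at $0$. Let $U$ be a ball on which $D\Phi_1$ and $D\Phi_{1/2}$ are within $0.05$ of their values at $0$.

Suppose that the difference $d$ of two points of $U$ satisfies $\|d^-\|\ge\|d^+\|$. After applying the same $\Phi_\gamma$ to both points, this inequality still holds, and $\|d\|$ is multiplied by at least $1.45$. Taking one of the points to be $0$, we see that an orbit staying in $U$ has $\|x_n^-\|\le\|x_n^+\|$ for all $n$. Hence $\|x_{n+1}\|\le0.55\|x_n\|$.

Two such orbits with the same $x_0^+$ and the same first $n$ values of $\gamma$ therefore start at distance $O((0.55/1.45)^n)$. So each slice $\{x^+=\text{const}\}$ of our Borel set is covered by $2^n$ sets of this diameter. Since $1.1<1.45$, the slices are null, and Fubini's theorem applies.
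\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $f$ be generic. By Lemmas \ref{lem:luzin}--\ref{lem:local}, for almost every $x_0$ the sequence has three properties. First, $J(x_n)\in\Omega$ for all $n$, so that only $\delta_0$ is used in cases b) and c). Second, it does not converge to a critical point other than a local minimum. Third, no tail of it is an orbit of a map $F$ converging to the corresponding rocking pair.

Fix such an $x_0$. We may assume that $\{x_n\}$ has a cluster point and, in the unnormalised case, that it is bounded. In both cases the steps are bounded. Since $f(x_n)$ is monotone, all cluster points lie on one level set.

Suppose that $y$ is a non-critical cluster point. Choose a subsequence along which $x_{n_k}\to y$, $x_{n_k+1}\to y'$ and $x_{n_k+2}\to y''$. In cases a) and b), Lemma \ref{lem:stall} gives $y'\neq y$. In case c), \eqref{eq:plane} excludes $y=y'=y''$. Replacing $n_k$ by $n_k+1$ if necessary, we have $y'\neq y$ in all cases.

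Then $y\rightsquigarrow y'$. Indeed, if $J(y)\in\Omega$, then $\widehat w$ is continuous at $y$, and the numbers $\gamma_{n_k}$ are eventually constant. If $J(y)\notin\Omega$, then $(J(y),(y-y')/\|y-y'\|)\in\mathcal E$.

We now use Lemma \ref{lem:level}. By part 1), the cluster point $y'$ is not critical, so we can repeat the argument and obtain an infinite path of level steps starting at $y$. By parts 2) and 3), the path reaches a rocking pair. By part 4), $y$ already belongs to this pair, say $\{y,z\}$. By part 5), $y$ and $z$ are the only non-critical cluster points.

As $w$ is bounded near $y$, no sequence stalls there. The argument above then shows that $x_{n_k}\to y$ implies $x_{n_k+1}\to z$, and likewise with $y$ and $z$ exchanged. Take small closed balls around $y$ and $z$ which contain no critical point. The terms lying in either ball converge to its centre, so their successors eventually lie in the other ball. Thus the sequence converges to the pair, and $x_{n+1}=F(x_n)$ for large $n$. This contradicts the choice of $x_0$.

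So every cluster point $x^*$ is critical, and hence isolated. Since $\Phi$ is continuous at $x^*$ and fixes it, the same argument with one ball gives $x_n\to x^*$. By the choice of $x_0$, the limit is a local minimum. Lemma \ref{lem:local} gives the rate.
\end{proof}

\subsection{Variants}\label{sec:variants}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Take $\mathcal R_1=\{(J,2^{-i}g):g\neq0,\ i\ge0\}$ and $\mathcal R_2=\emptyset$. The dimension bounds, including \eqref{eq:fibre}, still hold. So do parts 1)--3) of Lemma \ref{lem:level}, and there are no rocking pairs. Hence for generic $f$ there is no infinite path of level steps. Near a non-critical point, the step lengths are bounded above and away from $0$. As in the previous proof, a non-critical cluster point would therefore be the start of an infinite path.
\end{proof}

Two examples with $m=1$ show the limits of Theorem \ref{thm:pos}.

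{\bf Generic cannot be replaced by Morse.} Let $c=0$ and $0<r<1/2$. Choose $f'(r)>0$ so small that $f''(r):=f'(r)/(2r)-\delta_0f'(r)^{1+\alpha}$ is positive and both tests select $\delta_0$ near $r$. Then $w(r)=2r$. Choose $f'''(r)$ so that $w'(r)=3/2$, and extend these data to an even strongly convex function. For $x$ slightly larger than $r$, we have $x-w(x)=-r-(x-r)/2+o(x-r)$, and this step is accepted. So $|x_n|$ decreases to $r$ on an open set of initial points. The same happens, with a nearby $r$, for all nearby $\delta_0$.

{\bf For $c=1/2$ the rate can be linear.} Let $f(x)=x^2/2+x^3$ near $0$. Then $w=x-3x^2+o(x^2)$, and
\[
f(x-w)-f(x)+wf'(x)/2=-x^3+o(|x|^3).
\]
For small $x_0<0$ the unit step is always rejected, and $x_{n+1}/x_n\to1/2$. This also applies under the gap test, so the quadratic rate stated in \cite{T1} requires $c<1/2$. That restriction is classical \cite[Section 6.3]{DS}, and \cite{T2} uses $c=1/3$.

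\section{Stable counterexamples}\label{sec:neg}

In this section $m\ge3$, $\delta_0<0$, $A=H+\delta_0\|g\|^{1+\alpha}Id$ and $\theta=2(1-c)\in[1,2]$. Lemma \ref{lem:stall} tells us to look near a point where $\lambda=a=\mu=0$. For $m\ge3$ such points persist under perturbation.

The iterates will swing across the hypersurface $\{a=0\}$ with steps of a dyadic length $T$. The swinging keeps $\lambda$ of order $T^2$, through a feedback similar to the self-stabilisation of Gradient Descent in \cite{DNL}. The swing slowly becomes lopsided, until the line search takes a half step. After this, the step length either returns to $T$ or stays at $T/2$. We will arrange that it stays at $T/2$ just when the remaining distance to $\{\lambda=a=\mu=0\}$ has become small compared with $T$.

\subsection{The function}

Besides $\lambda,e,a,\mu,v$, we use the curvature vector $k=De(e)$ of the integral curves of $e$.

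\begin{lemma}\label{lem:f0}
Let $\eta>0$. For every small enough $b>0$, there is a strongly convex polynomial $f_0$ of degree $6$ with the following properties at the origin. We have $\|g\|=1$, $\dim\ker A=1$ and $a=\mu=0$. With
\[
h=\ip{He}{e}=-\delta_0,\qquad a_1=da(e),\qquad q=\frac{\theta\ip gv}{ha_1},
\]
we have
\begin{gather}
\theta a_1/h=2+\eta,\qquad d\lambda(v)=ba_1,\qquad q\,d\lambda(k)=-4b/5,\label{eq:j1}\\
da(v)=da(k)=a_1,\label{eq:j2}\\
q\,d\mu(e)=-4\eta,\qquad q\,d\mu(v-e)=q\,d\mu(k-e)=-\eta/200 .\label{eq:j3}
\end{gather}
\end{lemma}

\begin{proof}
We prescribe the derivatives at $0$ in turn. Choose orthonormal vectors $e,g,g'$, and let $W=e^\perp$. For $\omega>0$, let $B:W\to W$ have the matrix
\[
\begin{pmatrix}1+\omega&\sqrt\omega\\ \sqrt\omega&3\end{pmatrix}
\]
on the span of $g,g'$, and let it be $2Id$ on the orthogonal complement of this span in $W$. Then $B>Id$. Define $He=he$ and $H|_W=h(Id-B^{-1})$. Thus $H>0$, $Ae=0$, $A|_W=-hB^{-1}$, $a=0$ and $v=Bg/h$.

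Let $S=D^3f_0(0)$, and let $\Pi$ be the orthogonal projection to $W$. We identify linear forms with vectors. Differentiating $Ae=\lambda e$ and $a=\ip ge$ gives
\[
De(\nu)=h^{-1}B\,\Pi S(e,\nu,\cdot),\qquad da(\nu)=h\ip e\nu+S(e,\nu,v).
\]
Set $S(e,e,\cdot)=h(1+\alpha)Hg+\ell$, where $\ell$ lies in the span of $g,g'$. By \eqref{eq:dlambda}, $\nabla\lambda=\ell$, and so $\mu=0$. Also
\[
k=(1+\alpha)h(B-Id)g+B\ell/h,\qquad a_1=h+(1+\alpha)h\omega+\ip\ell v .
\]

Consider the map
\[
(\omega,\ell)\mapsto\big(\theta a_1/h,\ \ip\ell v/a_1,\ q\ip\ell k\big).
\]
Since $\theta\le2$, there is $\omega_0>0$ such that $(\omega_0,0)$ is sent to $(2+\eta,0,0)$. At this point $v$ and $k$ are linearly independent, because $g$ is not an eigenvector of $B$. The derivative with respect to $\omega$ there is $(\theta(1+\alpha),0,0)$. So the map is a local diffeomorphism. For small $b$ we can thus solve \eqref{eq:j1}, with $v,k$ still independent.

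The symmetric form $S(e,\cdot,\cdot)$ on $W\times W$ is still free. Choosing $S(e,v,v)=S(e,k,v)=a_1$ gives \eqref{eq:j2}. Let $S=0$ on $W^3$. By \eqref{eq:dlambda}, $d\mu(\nu)$ equals $D^4f_0(0)(e,e,e,\nu)$ plus terms which depend only on the lower derivatives. So $d\mu$ can be prescribed freely. Since $e,v,k$ are independent, we can satisfy \eqref{eq:j3}.

Finally, take a quartic with these derivatives and add $C\|x\|^6$. The least eigenvalue of the Hessian is then at least $c_0-c_1(\|x\|+\|x\|^2)+6C\|x\|^4$, where $c_0>0$ and $c_1$ do not depend on $C$. For large $C$, this is at least $c_0/2$ everywhere.
\end{proof}

\subsection{One step}

From now on, $h,a_1,q$ are the positive constants attached to $f_0$, and $\eta\le1/100$. Let $f$ be $C^4$-close to $f_0$ on $\{\|x\|\le2\}$. In particular, $f$ is strongly convex on this ball. The objects $\lambda,e,a,\mu,v,k$ now refer to $f$.

Let $\varphi$ be the flow of $e$. It is transverse to $\{a=0\}$, so each $x$ near $0$ can be written as $x=\varphi_{\xi_1(x)}(\pi(x))$ with $a(\pi(x))=0$. Put
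\[
\xi_2=q\,\lambda\circ\pi,\qquad \xi_3=-(q/\eta)\,\mu\circ\pi .
\]
These two functions are constant along the flow. The map $\xi=(\xi_1,\xi_2,\xi_3)$ is $C^1$, and it is $C^1$-close to the corresponding map for $f_0$. For $f_0$ at the origin we have $\xi=0$, $d\xi_1=da/a_1$ and $d\pi(\nu)=\nu-d\xi_1(\nu)e$. So Lemma \ref{lem:f0} gives
\begin{equation}\label{eq:table}
d\xi(e)=(1,0,0),\quad d\xi(v)=\Big(1,\,qa_1b,\,\frac1{200}\Big),\quad d\xi(k)=\Big(1,-\frac{4b}5,\,\frac1{200}\Big).
\end{equation}
These three vectors are independent. Hence, for $f$ close to $f_0$, the map $\xi$ is a submersion near $0$ and has a zero as close to $0$ as we wish.

Let $T$ be a small power of $2$. The coordinates of $x$ {\bf at scale $T$} are
\[
X=\xi_1/T,\qquad Y=\xi_2/T^2,\qquad Z=\xi_3/T .
\]
We also put $\tau=\|\Phi(x)-x\|/T$, and
\begin{gather*}
R=(2-\eta)|X|+\frac{Y}{|X|}-\eta Z\sgn X,\\
\mathcal B=\Big\{\frac1{10}\le|X|\le1,\ \ \frac1{20}\le Y\le1,\ \ 0\le Z\le1\Big\}.
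\end{gather*}
On $\mathcal B$ we have $1/2\le R\le13$.

\begin{lemma}\label{lem:step}
For every $\epsilon>0$ there is a ball $U$ around $0$ such that, for each $f$ close enough to $f_0$, there are $C,T_0>0$ with the following property. Let $x\in U$ have coordinates in $\mathcal B$ at a scale $T\le T_0$, and let $X',Y',Z'$ be the coordinates of $\Phi(x)$ at the same scale. Then $\tau$ is a power of $2$, and
\begin{gather}
\tau-\epsilon\le R\le2\tau+\epsilon,\label{eq:s1}\\
X'=X-\tau\sgn X-\Delta,\qquad T/C\le\Delta\le CT,\label{eq:s2}\\
\Big|Y'-Y-b\tau\Big(\frac{2\tau}5-\frac Y{|X|}\Big)\Big|\le4b\tau\eta,\label{eq:s3}\\
\Delta/400\le Z-Z'\le\Delta/100,\qquad\|\pi(\Phi(x))-\pi(x)\|\le CT^2 .\label{eq:s4}
\end{gather}
\end{lemma}

\begin{proof}
Here $\eta$ and $b$ are fixed. We write $o(1)$ for quantities which can be made arbitrarily small, uniformly on $\mathcal B$, by shrinking $U$, then $\|f-f_0\|_{C^4}$, and then $T_0$. Let
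\[
s=\sgn X,\qquad L=Y-\eta ZX-2\eta X^2\ge1/50 .
\]
Taylor's formula along the flow line from $\pi(x)$ to $x$, with \eqref{eq:j3}, gives
\[
a(x)=T(a_1X+o(1)),\qquad q\lambda(x)=T^2(L+o(1)).
\]
In particular $\lambda(x)>0$, so the determinant test selects $\delta_0$. Also $\lambda/|a|\asymp T$. By \eqref{eq:w}, $\|w\|>1$ and
\begin{equation}\label{eq:u}
\widehat w=u=se+\frac\lambda{|a|}v+O(T^2).
\end{equation}
By \eqref{eq:j1} and the definition of $q$,
\[
\frac\theta h\ip ug=T\Big((2+\eta)|X|+\frac L{|X|}+o(1)\Big)=T(R+o(1)).
\]
The function $\psi(t)=f(x-tu)-f(x)+ct\ip ug$ is convex on $[0,1]$ and vanishes at $0$. For $0<t\le20T$ we have
\[
\psi(t)=-\frac\theta2\,t\ip ug+\frac{t^2}2(h+o(1))=\frac{htT}2\Big(\frac tT-R+o(1)\Big).
\]
So the acceptable lengths in $(0,1]$ form an interval $(0,T(R+o(1))]$. The line search takes the largest power of $2$ in it. This proves \eqref{eq:s1}.

With $t=\tau T$, we have $\varphi_{-st}(x)=x-ste+\frac{t^2}2k+O(T^3)$. Comparing with \eqref{eq:u},
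\[
\Phi(x)=\varphi_{-st}(x)-T^2\Big(\frac{\tau L}{qa_1|X|}\,v+\frac{\tau^2}2\,k+o(1)\Big).
\]
The flow changes $\xi_1$ by $-st$, and fixes $\pi,\xi_2,\xi_3$. Applying \eqref{eq:table}, we find that both $\Delta$ and $200(Z-Z')$ have the form
\[
T\Big(\frac{\tau L}{qa_1|X|}+\frac{\tau^2}2+o(1)\Big),
\]
and that $Y'-Y=b\tau(2\tau/5-L/|X|)+o(1)$. Since $|L-Y|\le3\eta|X|$, the remaining claims follow.
\end{proof}

\subsection{The orbit}

We choose the constants in the following order. First, $\eta$ is a small absolute constant. Next, $b\le\eta^2$ is as in Lemma \ref{lem:f0}. Then we apply Lemma \ref{lem:step} with $\epsilon=b\eta^2$, taking $U$ so small that $\|g\|\ge1/2$ on its closure. Finally, $T_0$ is small, and in particular $CT_0\le\epsilon$. In this subsection the constants in $O(\cdot)$ are {\bf absolute}, while those in $\asymp$ may depend on $f$.

We say that a {\bf round at scale $T$ starts at time $n$} if, at that scale,
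\[
\tau_n=\tau_{n+1}=1,\qquad \tfrac14\le|X_n|\le\tfrac34,\qquad Y_n,Y_{n+1}\in[\tfrac1{10},\tfrac12],\qquad\tfrac18\le Z_n\le1 .
\]

\begin{lemma}\label{lem:round}
Assume that a round at scale $T\le T_0$ starts at time $n$. As long as the orbit remains in $U$, its coordinates at scale $T$ remain in $\mathcal B$ until a time $n'$, with $n'-n\asymp1/T$, at which a round starts at scale $T$ or $T/2$.
\end{lemma}

\begin{proof}
{\bf Step 1: the swing.} Put $\sigma_i=X_i$ if $X_i>0$, and $\sigma_i=X_i+1$ if $X_i<0$. Then $\sigma_n\in[1/4,3/4]$. We follow the orbit while all steps have $\tau=1$ and $\sigma_i\ge0.15$. By \eqref{eq:s2}, the sign of $X_i$ alternates and $\sigma_{i+1}=\sigma_i-\Delta_i$. By \eqref{eq:s4}, $Z$ decreases by at most $1/100$ in total.

Suppose that $\tau_i=\tau_{i+1}=1$. Put $r=|X_i|\in[0.15,0.85]$ and $\beta=b/(r(1-r))\in[4b,8b]$. Since $|X_{i+1}|=1-r+O(\epsilon)$, two applications of \eqref{eq:s3} give
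\begin{equation}\label{eq:Y}
Y_{i+2}=(1-\beta)Y_i+\beta\Big(\frac45r(1-r)+O(\eta)\Big).
\end{equation}
Here $\frac45r(1-r)\in[0.102,0.2]$. By induction, $Y$ stays in $[1/10,1/2]$, and the coordinates stay in $\mathcal B$.

We have $R_i=2r+Y_i/r+O(\eta)$ and $R_{i+2}-R_i=(Y_{i+2}-Y_i)/r+O(\epsilon)$. So \eqref{eq:Y} yields
\begin{equation}\label{eq:R}
R_{i+2}=(1-\beta)R_i+\beta R_i^*,\qquad\Big|R_i^*-1-\frac65\Big(r-\frac16\Big)\Big|\le K\eta,
\end{equation}
where $K$ is an absolute constant. Put $\rho=(K+1)\eta$. For small $\eta$ we have $1/6-3\rho>0.15$ and $R_i^*\in[0.9,1.9]$.

By \eqref{eq:s1}, $R_i\in[1-\epsilon,2+\epsilon]$. Hence $1-O(b)\le R_{i+2}<2-\epsilon$, and so $\tau_{i+2}\in\{1/2,1\}$. If $r\ge1/6+\rho$, then $R_i^*\ge1+\eta$. In this case
\[
R_{i+2}\ge1-\epsilon+4b\eta>1+\epsilon,
\]
so $\tau_{i+2}=1$. This always applies when $X_i<0$, since then $r\ge1/4$. Thus the run of steps with $\tau=1$ can end only with a step $\tau=1/2$, taken from a point with $0<X\le1/6+\rho$.

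The run does end before $\sigma$ falls below $1/6-3\rho$. Indeed, if $X_i=r\le1/6-\rho$, then $R_i^*\le1-\eta$, and \eqref{eq:R} gives $R_{i+2}\le R_i-2b\eta$. Since $R\in[1-\epsilon,2+\epsilon]$ during the run, this can happen only $O(1/(b\eta))$ times. Over that many steps $\sigma$ moves by $O(CT/(b\eta))$, which is less than $\rho$ for small $T_0$.

{\bf Step 2: the half step.} Let $l$ be the time of this half step. Put $\sigma=X_l$ and $\sigma'=1/2-\sigma$. By Step 1 and \eqref{eq:s1},
\[
\sigma=\tfrac16+O(\eta),\qquad R_l=1+O(b),\qquad\tfrac18-\tfrac1{100}\le Z_l\le1 .
\]
By \eqref{eq:s2}, $l-n\asymp1/T$. Solving the definition of $R_l$ for $Y_l$ gives
\[
Y_l=2\sigma\sigma'+\eta\sigma(\sigma+Z_l)+O(b)=\tfrac19+O(\eta).
\]
The next point has coordinates $(-\sigma',Y_l,Z_l)+O(b)$, which lie in $\mathcal B$. Using $\sigma+\sigma'=1/2$ and $b\le\eta^2$, we obtain
\begin{align*}
R_{l+1}&=(2-\eta)\sigma'+Y_l/\sigma'+\eta Z_l+O(b)\\
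&=1+\frac{\eta}{2\sigma'}\big(Z_l-(\sigma'-\sigma)\big)+O(b)\\
&=1+\frac{3\eta}2\Big(Z_l-\frac16\Big)+O(\eta^2).
\end{align*}
By \eqref{eq:s1}, there are two cases.

The first case: $\tau_{l+1}=1$. Then $R_{l+1}\ge1-\epsilon$, so $Z_l\ge1/6-O(\eta)$. We have $|X_{l+1}|=1/3+O(\eta)$ and $X_{l+2}=2/3+O(\eta)$, while $Y_{l+1}$ and $Y_{l+2}$ are $1/9+O(\eta)$. Hence $R_{l+2}=3/2+O(\eta)$ and $\tau_{l+2}=1$. A round at scale $T$ starts at time $l+1$.

The second case: $\tau_{l+1}=1/2$. Then $R_{l+1}\le1+\epsilon$, so $Z_l\le1/6+O(\eta)$. Pass to the scale $T/2$. There $\tau_l=\tau_{l+1}=1$ and $X_l=1/3+O(\eta)$. Both $Y_l$ and $Y_{l+1}$ are $4/9+O(\eta)$, and $0.23\le Z_l\le1/3+O(\eta)$. A round at scale $T/2$ starts at time $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $T_1\le T_0$ be a small power of $2$. Consider the points $x_0$ of the open ball $\frac12U$ whose coordinates at scale $T_1$ differ from $(1/2,1/5,1/2)$ by less than $1/100$ each. They form an open set. It is non-empty for small $T_1$, because $\xi$ is a submersion with a zero in $\frac12U$. For such $x_0$, Lemma \ref{lem:step} gives $R_0,R_1\in[1.3,1.5]$ and $\tau_0=\tau_1=1$. So a round at scale $T_1$ starts at time $0$.

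Apply Lemma \ref{lem:round} repeatedly. At a scale $T$, each step lowers $Z\in[0,1]$ by at least $T/(400C)$. So at most $400C/T$ steps are made at this scale, and they move $\pi(x_n)$ by at most $400C^2T$. Summing over the scales, the path $\{\pi(x_n)\}$ has length at most $800C^2T_1$. Also $\|x_n-\pi(x_n)\|\le T$. For small $T_1$, these bounds show by induction that the orbit never leaves $U$.

Therefore the orbit passes through all the scales $T_1,T_1/2,T_1/4,\ldots$, and converges to a point $x_\infty\in\overline U$ with $\xi(x_\infty)=0$. This proves 1).

Each scale $T$ contains at least one round, so it lasts for $\asymp1/T$ steps. Thus the scale at a large time $n$ is $T\asymp1/n$. The bounds above show that $\|x_n-x_\infty\|$ is at most a constant multiple of $T$. The inequality $|\xi_1(x_n)|\ge T/10$ gives the reverse bound. This proves 2).

A small change of $\delta_0$ changes $A$ by a $C^2$-small amount near $0$. It is absorbed by the terms $o(1)$ in Lemma \ref{lem:step}, in the same way as a small change of $f$.
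\end{proof}

\section{Conclusions and Future outlook}

The two simplifications made in the experiments of \cite{T1} have different effects. For generic cost functions, Armijo's condition can be dropped. The gap test can also be dropped if $\delta_0>0$, because $f$ then has negative curvature along the kernel of the shifted Hessian, and the line search cannot stall. Randomness of the shifts is no substitute for this sign condition: for $m\ge3$, every negative $\delta_0$ makes V1 and V2 fail on an open set of functions. An implementation which uses the determinant test should therefore try a positive shift first. With that choice, V1 keeps the conclusions of the Morse theorem of \cite{T1}, including the quadratic rate, for generic $f$.

Two cases with $m\ge3$ are not settled here. The first is the borderline value $\delta_0=0$, which has probability zero for random shifts but occurs in the list $\{0,\pm1\}$ used in the experiments of \cite{T1}. The second is that of the unnormalised variants V3 and V4 with $\delta_0<0$. Our construction does not apply to them, since it uses that the step lengths are powers of $2$.

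\begin{thebibliography}{99}

\bibitem{armijo} L. Armijo, \emph{Minimization of functions having Lipschitz continuous first partial derivatives}, Pacific J. Math. 16 (1966), 1--3.

\bibitem{BMN} R. H. Byrd, M. Marazzi and J. Nocedal, \emph{On the convergence of Newton iterations to non-stationary points}, Math. Program. 99 (2004), 127--148.

\bibitem{DNL} A. Damian, E. Nichani and J. D. Lee, \emph{Self-stabilization: the implicit bias of gradient descent at the edge of stability}, ICLR 2023.

\bibitem{dauphin} Y. N. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio, \emph{Identifying and attacking the saddle point problem in high-dimensional non-convex optimization}, NIPS 2014.

\bibitem{DS} J. E. Dennis and R. B. Schnabel, \emph{Numerical methods for unconstrained optimization and nonlinear equations}, Prentice-Hall, 1983.

\bibitem{vdD} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

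\bibitem{greenstadt} J. Greenstadt, \emph{On the relative efficiencies of gradient methods}, Math. Comp. 21 (1967), 360--367.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992), 217--238.

\bibitem{JT} F. Jarre and Ph. L. Toint, \emph{Simple examples for the failure of Newton's method with line search for strictly convex minimization}, Math. Program. 158 (2016), 23--34.

\bibitem{mascarenhas} W. F. Mascarenhas, \emph{Newton's iterates can converge to non-stationary points}, Math. Program. 112 (2008), 327--334.

\bibitem{MB} A.-A. Musat and N. Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804.

\bibitem{PMR} S. Paternain, A. Mokhtari and A. Ribeiro, \emph{A Newton-based method for nonconvex optimization with fast evasion of saddle points}, SIAM J. Optim. 29 (2019), 343--368.

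\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, \emph{Embedology}, J. Stat. Phys. 65 (1991), 579--616.

\bibitem{SB} C. Simpson and S. Becker, \emph{Regularized Saddle-Free Newton: a globally convergent and efficient non-convex Newton method}, arXiv:2612.15946.

\bibitem{takens} F. Takens, \emph{Detecting strange attractors in turbulence}, Lecture Notes in Math. 898, Springer, 1981, 366--381.

\bibitem{torczon} V. Torczon, \emph{On the convergence of pattern search algorithms}, SIAM J. Optim. 7 (1997), 1--25.

\bibitem{T1} T. T. Truong, \emph{New Q-Newton's method meets Backtracking line search: good convergence guarantee, saddle points avoidance, quadratic rate of convergence, and easy implementation}, arXiv:2108.10249.

\bibitem{T2} T. T. Truong, \emph{Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations}, arXiv:2209.05378.

\bibitem{truong-etal} T. T. Truong, T. D. To, T. H. Nguyen, T. H. Nguyen, H. P. Nguyen and M. Helmy, \emph{A fast and simple modification of Newton's method helping to avoid saddle points}, arXiv:2006.01512.

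\bibitem{wilkie} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996), 1051--1094.

\end{thebibliography}

\end{document}
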